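# Convergence of Small-Noise Expansions for Scalar Mean-Reverting Itô Models: A Characterization of Affine and Pearson Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic control of automatic generation control (AGC) systems can avoid scenario generation by expanding expectations in powers of the noise intensity. It has been asserted that this series converges for arbitrary Itô models of wind power uncertainty. This paper determines when it does, for scalar diffusions with smooth coefficients, positive diffusion function and an exponentially stable equilibrium. With no further condition on the drift, the series of the characteristic function converges, locally uniformly for small noise, if and only if the model is of Ornstein–Uhlenbeck or Cox–Ingersoll–Ross type. If the drift is affine, or more generally meromorphic on the complex plane, the series of the first two moments converge in this sense if and only if the model is a Pearson diffusion. For every other real-analytic model with such a drift, one of the two series diverges factorially at almost every horizon and initial state. The results also give convergence criteria for quadratic costs of linear AGC systems under affine policies, for real-analytic wind models with affine drift.

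## I. Introduction

Wind power uncertainty is usually non-Gaussian and correlated in time. Both features can be described by a mean-reverting Itô process whose diffusion function is fitted to the observed density [2]. Chen, Lin, Liu and Song [1] based a scenario-free AGC design on this model. They write costs and constraints as expectations, called stochastic assessment functions (SAFs), and expand each SAF into deterministic assessment functions (DAFs). Their Theorem 1 asserts that the expansion converges, so that adding terms yields any desired accuracy. The proof assumes that the Kolmogorov equation can be solved for every complex noise intensity. When the intensity has negative real part, that equation is ill-posed.

Earlier work on such series falls into three groups.

- The series is asymptotic for broad classes of diffusions [3], [4]. This does not decide convergence.
- Convergence follows from closed formulas for the moments of Pearson and other polynomial diffusions [5], [6], and for the characteristic functions of affine processes [7].
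- For a given heat-type equation, convergence and summability have been characterized in terms of the initial data, in work going back to Kovalevskaya [8]–[10]. Divergence has been proved for particular models, such as the short-maturity SABR expansion [11].

The closest result in spirit is that of Zhang [12]: for a sub-Gaussian input to a static Gaussian channel, the minimum mean-square error is analytic at zero signal-to-noise ratio only if the input is Gaussian. Both [11] and [12] use explicit integral representations.

Two difficulties arise when the diffusion itself is unknown: 1) no such representation is available; 2) the observable is entire and the coefficients may be entire too, so there may be no visible singularity to cause divergence. We know of no earlier classification in this setting.

This paper makes three contributions, under the assumptions of Section II.

1. For meromorphic drift, the Pearson diffusions are the only smooth models whose first two moments have locally convergent series. All other real-analytic models with such a drift exhibit factorial divergence almost everywhere.
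2. For arbitrary smooth drift, the affine models are the only ones whose characteristic function has a locally convergent series. Among real-analytic models, we also identify all those for which divergence is slower than factorial.
3. For real-analytic farms with affine drift and a linear AGC system under an affine policy, we give a criterion for each quadratic SAF when the farms are independent. When they are correlated, we give a criterion for all quadratic SAFs together.

The convergence statements are known consequences of [5]–[7]. What is new is that there are no other cases.

Section II presents the model. Section III states the two main theorems, and Section IV applies them to AGC systems. Section V gives a case study, and Section VI concludes. The proofs are in the appendices.

## II. Itô Modeling and Series Expansion

### A. Wind Uncertainty Model

Let $I$ be an open interval containing $0$. The wind power deviation satisfies

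$$dZ_t=\mu(Z_t)\,dt+\sqrt{\epsilon}\,\sigma(Z_t)\,dW_t,\qquad Z_0=z\in I,\tag{1}$$

where $\epsilon=1$ is the physical noise level. Throughout, we assume

$$\mu,\sigma\in C^\infty(I),\quad \sigma>0,\quad \mu(0)=0,\quad \mu'(0)=-\theta<0,\quad z\mu(z)<0\ \ (z\ne0).\tag{2}$$

Put $a=\sigma^2/2$. The model is called:

- *analytic* if $\mu$ and $\sigma$ are real analytic;
- *Pearson* if $\mu(z)=-\theta z$ and $a$ is a polynomial of degree at most two;
- *affine* if it is Pearson and $\deg a\le1$.

Up to an affine change of variable, the affine models are the Ornstein–Uhlenbeck and Cox–Ingersoll–Ross models.

### B. Deterministic Assessment Functions

Let $\psi_t$ be the flow of $\dot z=\mu(z)$, and let $D=\partial_t-\mu\partial_z$. Inserting $\sum_n\epsilon^nv_n$ into the Kolmogorov equation for $\mathbb E f(Z_t)$ gives

$$v_0=f\circ\psi_t,\qquad Dv_{n+1}=a\,\partial_z^2v_n,\qquad v_{n+1}(0,\cdot)=0.\tag{3}$$

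These are the DAFs as determined by the transport equations in [1, Appendix B]. We write $v_n[f]$ when needed, and call $\sum\epsilon^nv_n[f]$ *the series of $f$*. It is defined without any boundary or growth conditions.

A series is *locally convergent* on an open set if every point has a neighborhood on which $|v_n|\le C^{n+1}$ for some $C$. Equivalently, near each point it converges uniformly for some $\epsilon\ne0$. At a given point, put

$$\kappa=\limsup_{n\to\infty}\big(|v_n|/n!\big)^{1/n}.$$

The series is *subfactorial* if $\kappa=0$, and it *diverges factorially* if $0<\kappa<\infty$. In the second case its terms are unbounded for every $\epsilon\ne0$.

### C. Linearizing Coordinate

For an analytic model, define an analytic diffeomorphism $z=\varphi(y)$ by

$$y=z\exp\left(-\int_0^z\Big(\frac{\theta}{\mu(x)}+\frac1x\Big)dx\right).$$

Then $\varphi(0)=0$, $\varphi'(0)=1$ and $\mu(\varphi(y))=-\theta y\varphi'(y)$. The generator becomes $-\theta y\partial_y+\epsilon\mathcal B$, where

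$$\mathcal B=c\,\partial_y^2+h\,\partial_y,\qquad c=\frac{a\circ\varphi}{\varphi'^2},\qquad h=-c\,\frac{\varphi''}{\varphi'}.\tag{4}$$

## III. Convergence of the Series Expansion

### A. Mean and Variance

Quadratic objectives and mean–variance constraints depend on the first two moments, so we treat these first.

**Theorem 1:** Assume (2), and suppose that $\mu$ extends to a meromorphic function on $\mathbb C$. Let $T>0$.

(a) The series of $z$ and $z^2$ are both locally convergent on $(0,T)\times I$ if and only if the model is Pearson. In that case, the series of every polynomial converges for all $\epsilon\in\mathbb C$.

(b) If the model is analytic and not Pearson, then at least one of these two series diverges factorially for almost every $(t,z)\in(0,\infty)\times I$. If $\mu$ is affine, it is the series of $z^2$.

The hypothesis on $\mu$ covers polynomial, rational and trigonometric drifts. Nothing is assumed about $\sigma$ outside $I$.

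### B. The Characteristic Function

For the whole distribution, no additional hypothesis on the drift is needed.

**Theorem 2:** Assume (2), let $T>0$, and consider the series of $e^{i\xi z}$ as a function of $(t,z,\xi)$.

(a) It is locally convergent on $(0,T)\times I\times\mathbb R$ if and only if the model is affine.

(b) Let the model be analytic. If $\varphi$ and $h$ extend to entire functions and $c$ is a polynomial of degree at most two, then the series is subfactorial everywhere. Otherwise, it diverges factorially for almost every $(t,z,\xi)\in(0,\infty)\times I\times\mathbb R$.

(c) If the model is analytic and not affine, the series has radius of convergence zero for almost every $(t,z,\xi)$.

The proofs occupy Appendices A–D and have three main steps.

1. The Borel transform of a subfactorial series solves a wave-type equation that can be integrated in the complex state variable. This equation permits singularities only at fixed states, whereas singularities of the coefficients would move with the flow. Hence the coefficients are entire.
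2. If $c$ grows faster than quadratically, infinity lies at finite distance in the metric $|dy|/\sqrt{|c|}$. Along suitable paths, the Borel transform then cannot grow as fast as its own Taylor coefficients.
3. For smooth coefficients, local convergence forces the model to be analytic.

## IV. Application to AGC Systems

As in [1], consider

$$\dot{\boldsymbol X}_t=\boldsymbol{AX}_t+\boldsymbol{BU}_t+\boldsymbol{CZ}_t,\qquad \boldsymbol U_t=\boldsymbol U^0+\boldsymbol F_1^\top\boldsymbol Z_t,$$

with constant coefficients. Farm $i$ satisfies (1)–(2), with drift $-\theta_iz_i$ and real-analytic $\sigma_i$. The driving Wiener processes have constant correlations $\rho_{ij}$. Put $a_{ij}=\rho_{ij}\sigma_i\sigma_j/2$.

A *quadratic SAF* is

$$\mathbb E\Big\{\int_0^t\alpha(\boldsymbol X_r,\boldsymbol U_r,\boldsymbol Z_r)\,dr+\beta(\boldsymbol X_t,\boldsymbol U_t,\boldsymbol Z_t)\Big\},$$

where $\alpha$ and $\beta$ are polynomials of degree at most two. Its DAF $v_0$ is the noise-free value. The higher DAFs satisfy (3), with the drift of the full system in $D$ and with $\sum a_{ij}\partial_{z_i}\partial_{z_j}$ in place of $a\partial_z^2$.

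The function $H_i=\partial^2v_0/\partial z_i^2$ depends only on $t$. We call farm $i$ *active* if $H_i\not\equiv0$.

**Theorem 3:** In this setting, the following statements hold.

(a) Let the farms be independent, and fix a quadratic SAF. If every active farm is Pearson, its series converges for all $\epsilon$. Otherwise, the series diverges factorially for almost every horizon and initial state.

(b) For general correlations, suppose that every farm is Pearson and that $\sigma_i$ is affine whenever $\rho_{ij}\ne0$ for some $j\ne i$. Then the series of every quadratic SAF converges for all $\epsilon$. If this condition fails, the series of some product $z_iz_j$ diverges factorially almost everywhere.

## V. Case Study

A stationary density $p$ is fitted through the relation $(ap)'=\mu p$. For a Pearson model, $p'/p$ is therefore a ratio of polynomials of degrees at most one and two. Table I lists the consequences for some standard laws.

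**Table I. Centered laws with affine drift (divergence holds almost everywhere)**

| Law | Series of $z^2$ | Series of $e^{i\xi z}$ |
|---|---|---|
| Gaussian, gamma | converges for all $\epsilon$ | locally convergent |
| Beta, Student, inverse gamma | converges for all $\epsilon$ | divergent but subfactorial |
| Weibull (shape $\ne1$), log-normal, logistic | diverges factorially | diverges factorially |

No other meromorphic drift satisfying (2) makes both moment series locally convergent for the laws in the last row. Correlation narrows the list further. For beta, gamma and Student farms, $\sigma_i$ is not affine, so any nonzero correlation violates the condition of Theorem 3(b). The Laplace model of [1] is not smooth at its mean and is outside our assumptions.

**Remark 1:** The hypothesis on $\mu$ in Theorem 1 cannot be removed. Take $\mu=-(1+z)\log(1+z)$ and $a=(1+z)^2$ on $(-1,\infty)$. Then $\log(1+Z_t)$ is Gaussian, with mean and variance affine in $\epsilon$, so all moments are entire in $\epsilon$. Here $\varphi=e^y-1$, $c=1$ and $h=-1$. By Theorem 2, the series of the characteristic function is subfactorial but diverges almost everywhere.

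**Remark 2:** Divergence does not prevent a low-order truncation from being accurate when the noise is small. It does rule out convergence of the truncations as their order increases.

## VI. Conclusion

Under (2), local convergence of the small-noise series of the characteristic function characterizes the affine models. For meromorphic drift, local convergence of the first two moment series characterizes the Pearson models. Thus the convergence assertion of [1] does not hold for general wind distributions, even with linear dynamics and quadratic cost. We have not identified the exceptional null sets in the divergence statements, or classified convergent moment series for non-meromorphic drift.

## Appendix A: Auxiliary Lemmas

For scalar models we rescale time so that $\theta=1$, and put $u_n(t,y)=v_n(t,\varphi(y))$. Constants $C$ may change from line to line.

The Borel transform $G=\sum_nu_ns^n/n!$ satisfies

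$$\partial_s(\partial_t+y\partial_y)G=c\,g\,\partial_y\big(g^{-1}\partial_yG\big)\tag{5}$$

with $g=\varphi'$. Since $\mathcal B(F^2)-2F\mathcal BF=2cF'^2$, we have

$$u_0[z]=\varphi(e^{-t}y),\qquad \Sigma:=u_1[z^2]-2u_0[z]u_1[z]=2e^{-2t}\varphi'(e^{-t}y)^2K,\tag{6}$$

where $K(t,y)=\int_0^te^{2r}c(e^{-r}y)\,dr$.

Induction in (3) also gives

$$u_n[e^{i\xi z}]=e^{i\xi u_0[z]}\,p_n(i\xi),\qquad p_n(X)=\frac{(\Sigma/2)^n}{n!}X^{2n}+\text{lower powers of }X.\tag{7}$$

In the coordinate $z$, this formula holds for smooth models as well.

The first lemma is stated in several variables, so that it covers several farms and the parameter $\xi$. Let $\Theta$ be a real diagonal matrix. Let $F$ and the coefficients of a second-order operator $\mathcal B$ be holomorphic on a domain $\Omega\subset\mathbb C^d$. Define

$$u_0=F(e^{-t\Theta}y),\qquad(\partial_t+\Theta y\cdot\nabla)u_{n+1}=\mathcal Bu_n,\qquad u_{n+1}(0,\cdot)=0.$$

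The set $\Omega^\sharp=\{(t,y):e^{-rt\Theta}y\in\Omega\text{ for }0\le r\le1\}\subset\mathbb C^{1+d}$ is open and connected.

**Lemma 1:**

(i) The $u_n$ are holomorphic on $\Omega^\sharp$, and locally $|u_n|\le C^{n+1}n!$.

(ii) Suppose that a sequence as in (i) is subfactorial on a set $E\subset\Omega^\sharp\cap\mathbb R^{1+d}$ of positive measure. Then its Borel transform $G$ converges locally uniformly on $\Omega^\sharp\times\mathbb C$.

(iii) If moreover $\Omega=\mathbb C^d$ and the series has positive radius of convergence on $E$, then for each $\delta>0$ we have $\log|G|\le C(1+|s|)^{1+\delta}$, locally uniformly in $(t,y)$.

*Proof:* Let $\mathcal B_\tau$ be $\mathcal B$ written in the coordinate $x=e^{-\tau\Theta}y$. Then

$$u_n(t,y)=t^n\int_{0<r_1<\dots<r_n<1}(\mathcal B_{tr_n}\cdots\mathcal B_{tr_1}F)(e^{-t\Theta}y)\,dr.\tag{8}$$

Shrink a small polydisc in $n$ equal steps. By Cauchy's estimate, each operator costs a factor $Cn^2$. The simplex has volume $1/n!$, which gives (i).

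We use the following facts [13]. Let $w_n$ be plurisubharmonic and locally uniformly bounded above on a domain, and let $w=\limsup w_n$.

- The upper regularization $w^*$ is plurisubharmonic or identically $-\infty$, and $w^*=w$ outside a pluripolar set.
- A pluripolar set meets the real space in a null set.
- If $w\le b$ everywhere, then $\limsup_n\sup w_n\le b$ on each compact set (Hartogs' lemma).

For (ii), take $w_n=n^{-1}\log(|u_n|/n!)$. Then $w^*=-\infty$ on a nonpluripolar set, hence everywhere, and Hartogs' lemma applies.

For (iii), take $w_n=\log|u_n|/(n\log n)$. By (i), $w^*\le1$ on $\mathbb C^{1+d}$, so $w^*$ is constant. Its values on $E$ show that $w^*\le0$. Thus $|u_n|\le Cn^{\delta n}$ on compact sets for every $\delta>0$, which gives (iii). ∎

For an analytic model, we first apply Lemma 1 with $\Omega$ a thin complex neighborhood of $\varphi^{-1}(I)$. It shows that $\kappa<\infty$ everywhere. It also shows that either $\kappa>0$ almost everywhere, or $G$ is holomorphic for $(t,y)$ near $(0,0)$ and all $s\in\mathbb C$.

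**Lemma 2:** Let $c$ and $g$ be holomorphic and zero-free near a piecewise $C^1$ path $\gamma$ from $y_0$ to $y_1$. Put

$$L_1=\int_\gamma\frac{|dy|}{|c|^{1/2}},\qquad L_2=\int_\gamma\Big|\frac yc\Big||dy|,\qquad V=\frac12\int_\gamma\big(d\log|cg^2|\big)_+.$$

Let $G$ solve (5) and be holomorphic for $y$ near $y_0$ and $(t,s)\in\Delta\times\mathbb C$, where $\Delta$ is a disc or $\mathbb C$. Then $G$ continues analytically along $\gamma$ on the same set $\Delta\times\mathbb C$. Moreover,

$$|G(t,y_1,s)|\le8e^{L_1+V}\max\big(|G|+|c|^{1/2}|G_y|\big)(t',y_0,s').\tag{9}$$

The maximum is over $|t'-t|\le6\eta$ and $|s'-s|\le6(L_1^2/\eta+L_2)$, where $\eta>0$ is any number for which the first disc lies in $\Delta$.

*Proof:* With $P=G_y/g$, equation (5) reads

$$G_y=gP,\qquad P_y=\frac1{cg}\partial_t\partial_sG+\frac yc\,\partial_sP.\tag{10}$$

Replace $(\partial_t,\partial_s)$ by $(\tau,\lambda)\in\mathbb C^2$. Let $\Phi(y;\tau,\lambda)$ be the fundamental matrix of the resulting ordinary differential equation, equal to the identity at $y_0$. It is entire in $(\tau,\lambda)$.

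Put $\omega=1+|\tau\lambda|^{1/2}$ and $k=|cg^2|^{1/2}$. For a solution of this ordinary equation, $N=\omega|G|+k|P|$ satisfies

$$dN\le\Big(\omega|c|^{-1/2}|dy|+|\lambda|\,|y/c|\,|dy|+(d\log k)_+\Big)N.$$

Let $R=L_1^2/\eta+L_2$. Gronwall's inequality gives

$$|\Phi_{11}|,\ \ |\Phi_{12}|/k(y_0)\ \le\ e^{L_1+V}e^{\eta|\tau|+R|\lambda|}.$$

The second row obeys the same bound up to a factor $C\omega$.

By Cauchy's estimate, the coefficients of $\tau^j\lambda^l$ in $\Phi_{11}$ and $\Phi_{12}/k(y_0)$ are at most

$$e^{L_1+V}(e\eta)^j(eR)^l/(j!\,l!).$$

The derivative $\partial_t^j\partial_s^l$ of a holomorphic function is at most $j!\,l!\,(6\eta)^{-j}(6R)^{-l}$ times its maximum on the stated bidisc. Since $\eta$ is arbitrary, the series $\Phi(y;\partial_t,\partial_s)$ applied to $(G,P)|_{y_0}$ converges locally uniformly on $\Delta\times\mathbb C$, and locally uniformly in $y$.

The sum solves (10). It agrees with $(G,P)$ near $y_0$, because (10) determines all $y$-derivatives there. Summing the geometric bounds gives (9). ∎

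**Lemma 3:** For an analytic model, suppose that $G[z]$ and $G[z^2]$ are holomorphic on $\{|t|<\delta,\ |y|<\delta\}\times\mathbb C$. Then $\varphi$, $c$ and $h$ are entire, and $c$ vanishes at every zero of $\varphi'$.

*Proof:* We may assume $\delta<1$.

*Step 1: continuation.* Let $R$ be the largest radius such that $\varphi$ is holomorphic and $c$ is meromorphic in $|y|<R$. Suppose $R<\infty$, and fix $r$ with $Re^{-\delta/2}<r<R$.

For all but finitely many $y_*$ with $|y_*|=r$, both $c$ and $\varphi'$ are holomorphic and zero-free on $[0,y_*]$. By Lemma 2, $u_0[z](t,y_*)$ and $\Sigma(t,y_*)$ are holomorphic in $|t|<\delta$. For small $t$, formula (6) persists along the segment.

Consequently, $\varphi(e^{-t}y_*)$ extends holomorphically to $|t|<\delta$. Also, $c(e^{-t}y_*)=e^{-2t}\partial_tK$ extends meromorphically, with poles only where $\varphi'$ vanishes.

The sets $\{e^{-t}y_*:|t|<\delta\}$ cover the circle $|y|=R$, and each meets $|y|<R$ in a connected set. Both functions therefore extend past the circle, a contradiction. Thus $R=\infty$. The same argument, with $y_*$ near any given point, shows that $c$ can have poles only at zeros of $\varphi'$.

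*Step 2: zeros of $\varphi'$.* Let $y_0\ne0$ be a zero of $\varphi'$ of order $l\ge1$, and put $x=y-y_0$. Suppose that $c$ does not vanish there, so that $c\sim bx^{-k}$ with $b\ne0$ and $k\ge0$.

Continue $G[z]$ along a path that ends with a segment directed toward $y_0$. On it, $L_1$ and $L_2$ stay bounded and $V=O(\log(1/|x|))$. By (9), there is an $N$ such that $G[z]=O(|x|^{-N})$ for $|t|\le\delta/2$ and $|s|\le1$.

With $\mathcal L=-y\partial_y+\epsilon\mathcal B$, we have $\mathcal L^j\varphi=\sum_{n\le j}\epsilon^n\partial_t^ju_n[z](0,\cdot)$. Hence every $\mathcal L^j\varphi$ has a pole of order at most $N$ at $y_0$.

Give $x$ weight $1$ and $\epsilon$ weight $k+1$. The part of $\mathcal L$ of lowest weight, namely $-1$, is

$$\mathcal L_0=-y_0\partial_x+\epsilon bx^{-k}(\partial_x^2-lx^{-1}\partial_x).$$

For $j\ge1$, the part of $\mathcal L^j\varphi$ of weight $l+1-j$ is a nonzero constant times $\mathcal L_0^jx^{l+1}$. Every exponent of $x$ in it is at most $l+1-j$. The bound on the pole order therefore forces $\mathcal L_0^jx^{l+1}=0$ for large $j$.

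Now set $\epsilon=1$. For a Laurent polynomial $w$ with $p=w'\ne0$,

$$\mathcal L_0w=-y_0p+bx^{-k}(p'-lp/x)$$

has the same highest exponent as $p$. The last nonzero iterate of $x^{l+1}$ is therefore a constant, and the derivative $p$ of the preceding iterate has highest exponent $0$.

Let $m\le0$ be the lowest exponent of this $p$. Since $m\ne l$, it produces an uncancelled term in $x^{m-k-1}$. This contradicts constancy. Thus $c$ vanishes at each zero of $\varphi'$, and both $c$ and $h=-c\varphi''/\varphi'$ are entire. ∎

The last lemma is an averaged form of the path theorems of Huber and of Lewis, Rossi and Weitsman [14]. Its proof is the length–area argument of Gross's star theorem.

**Lemma 4:** Let $c$ be entire, let $\nu\in\{5/2,4\}$, and suppose that $|c|/|y|^\nu$ is unbounded on $|y|\ge1$. Then there are a bounded interval $J$, a constant $b>0$ and, for almost every $\vartheta\in J$, a smooth path $\gamma_\vartheta(x)$, $0\le x<x_\vartheta$, with the following properties.

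The paths start in a fixed compact set, remain in $|y|>1$ and tend to infinity. On them, $|c|=be^{x/2}|y|^\nu$. If $\Gamma$ is their union, then for all Borel functions $w,m\ge0$,

$$\int_J\int_{\gamma_\vartheta}w(x)m(y)\,|dy|\,d\vartheta\le|J|^{1/2}\|w\|_{L^2(0,\infty)}\|m\|_{L^2(\Gamma)}.\tag{11}$$

In particular, $L_1+L_2$ has finite mean over $J$.

*Proof:* Put $\Psi=c^2/y^{2\nu}$. Choose $y_1$ with $|y_1|>1$, $|\Psi(y_1)|>\max_{|y|=1}|\Psi|$ and $\Psi'(y_1)\ne0$. For $\vartheta$ in a short interval, continue the local inverse of $\Psi$ as far as possible along the ray $\Psi(y_1)e^{x+i\vartheta}$, $x\ge0$. The resulting path cannot meet the unit circle.

Discard the countably many rays that contain a critical value. A remaining path cannot have a finite cluster point as $x\to x_\vartheta$, since that would be a regular point of $\Psi$ through which the inverse continues. So the path tends to infinity.

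The map $x+i\vartheta\mapsto\gamma_\vartheta(x)$ is conformal and injective. The Cauchy–Schwarz inequality and the change of variables formula give (11). Finally, both $|c|^{-1/2}$ and $|y/c|$ are at most $Ce^{-x/4}|y|^{-5/4}$ on the paths, and $|y|^{-5/4}$ is square integrable on $|y|>1$. ∎

## Appendix B: Proof of Theorem 1(b)

Suppose that neither series diverges factorially almost everywhere. We show that the model is Pearson. By Lemmas 1 and 3, $\varphi$ and $c$ are entire.

*The drift is affine.* The identity $\mu(\varphi(y))=-y\varphi'(y)$ holds on $\mathbb C$. In particular, $\mu$ has no pole in the range of $\varphi$.

If $\varphi(y_1)=\varphi(y_2)$, then $\varphi(e^{-t}y_1)$ and $\varphi(e^{-t}y_2)$ solve $\dot z=\mu(z)$ with the same initial value, so they coincide for all $t$. Letting $t\to+\infty$ and using $\varphi'(0)=1$ gives $y_1=y_2$.

An injective entire function is affine, so $\varphi(y)=y$. Hence $\mu=-z$ and $a=c$ is entire. By Lemma 1(ii) with $\Omega=\mathbb C$, $G=G[z^2]$ is entire on $\mathbb C^3$. By (3),

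$$\partial_t\partial_sG(0,y,0)=2a(y).\tag{12}$$

*The function $a$ is not a polynomial of degree at least three.* If it were, take a real ray $[y_0,\infty)$ on which $|a|$ is positive and increasing. On this ray $L_1$ and $L_2$ are bounded, and $e^V=C|a(y)|^{1/2}$. By (9), (12) and Cauchy's estimate, $|a(y)|\le C|a(y)|^{1/2}$. This is impossible.

*The function $a$ is not transcendental.* If it were, Lemma 4 with $\nu=4$ would provide a path with $L_1+L_2<\infty$. The function $\widetilde G=e^tG/y$ solves (5) with $c=a$ and $g=y^{-2}$.

On the path, $|cg^2|=|a|/|y|^4$ increases, so $e^V=C|a|^{1/2}|y|^{-2}$. Since $\partial_t\partial_s\widetilde G(0,y,0)=2a/y$, estimate (9) gives

$$|a(y)|^{1/2}|y|\le C.$$

But $|a|\ge b|y|^4$ on the path, and $y\to\infty$. This contradiction shows that the model is Pearson.

For affine $\mu$, we have $v_n[z]=0$ for $n\ge1$, which gives the last assertion. ∎

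## Appendix C: Proof of Theorem 2(b) and (c)

### 1) Sufficiency in (b)

Let $\varphi$ and $h$ be entire and let $\deg c\le2$. In (8),

$$\mathcal B_\tau=e^{-2\tau}c(e^\tau x)\partial_x^2+e^{-\tau}h(e^\tau x)\partial_x.$$

Fix $(t,y,\xi)$, a radius $r_0>1+|e^{-t}y|$, and $b>0$. Use centered discs of radii $r_j=r_0e^{jb/n}$, so that $r_{j+1}-r_j\ge r_jb/n$.

In the supremum norms, $\mathcal B_\tau$ maps the disc of radius $r_{j+1}$ to that of radius $r_j$ with norm at most $Cn^2/b^2+C_bn$. Here $C$ is independent of $b$, because $\deg c\le2$. Thus $\kappa\le Ce^2|t|/b^2$. Letting $b\to\infty$ gives $\kappa=0$.

### 2) Necessity in (b)

Suppose that the series is subfactorial on a set of positive measure. Apply Lemma 1, treating $\xi$ as an additional coordinate with zero drift. Differentiating in $\xi$ at $0$ verifies the hypothesis of Lemma 3. Hence $\varphi$, $c$ and $h$ are entire. By Lemma 1 again, $G=G[e^{i\xi z}]$ is entire in $(t,y,s,\xi)$.

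For large $r$, put

$$M(r)=e+\max_{|y|\le r}(|c|+|\varphi|),\qquad \ell=\log M(4r),\qquad q=c\varphi'^2.$$

Note that $M(r)\ge r$, that $q(0)\ne0$, and that $\log|q|\le3\ell$ on $|y|\le3r$. By Jensen's formula, $q$ has at most $C\ell$ zeros $y_j$ in $|y|\le2r$. The differentiated Poisson–Jensen formula gives

$$\Big|\frac{q'(y)}{q(y)}\Big|\le\frac{C\ell}r+\sum_j\frac2{|y-y_j|},\qquad|y|\le r.\tag{13}$$

Suppose that $c$ is not a polynomial of degree at most two. Then Lemma 4 applies with $\nu=5/2$.

*Step 1: a path on which $G$ is small.* By Lemma 3, every $y_j$ is a zero of $c$. We have $|c|\ge b$ on $\Gamma$ and $|c'|\le M(4r)$ on $|y|\le2r$. Therefore $|y-y_j|\ge b/M(4r)$ on $\Gamma\cap\{|y|\le r\}$.

By (13), the $L^2$ norm of $q'/q$ on this set is at most $C\ell^{3/2}$. The path parameter satisfies $x\le C\ell$ there. Stop each path when it first reaches $|y|=r$. By (11), the mean of $V$ over the stopped paths is at most $C\ell^2$.

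By Markov's inequality, some stopped path has both $L_1+L_2\le C$ and $V\le C\ell^2$. Call its endpoint $y_*$. With $\Lambda=C\ell^2$, estimate (9) gives

$$|G(t,y_*,s;\xi)|\le e^\Lambda\qquad\text{for complex }|t|\le10,\ |s|\le1,\ |\xi|\le1.\tag{14}$$

*Step 2: a bound for $\varphi$.* At $s=0$, we have $G=\exp(i\xi\varphi(e^{-t}y_*))$. Thus $|\varphi(e^{-t}y_*)|\le\Lambda$ for $|t|\le10$. These points include the whole circle $|y|=e^9r$. Hence $|\varphi|\le\Lambda$ and $|\varphi'|\le\Lambda$ on $|y|\le e^8r$.

*Step 3: a bound for $c$.* By (7), (14) and Cauchy's estimates in $s$ and $\xi$,

$$|\Sigma(t,y_*)/2|^n\le(n!)^2e^{2\Lambda}.$$

Taking $n=\lceil\Lambda\rceil$ yields $|\Sigma(t,y_*)|\le C\Lambda^2$ for $|t|\le10$.

We use the minimum modulus theorem [15, Lecture 11]. If $F$ is holomorphic on $|y|\le2eR$, with $F(0)=1$ and $|F|\le\Lambda$, then $|F|\ge\Lambda^{-C}$ on $|y|\le R$ outside discs whose radii sum to at most $R/8$.

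Apply this with $F=\varphi'$ and $R=16r$. There is $r'\in[8r,16r]$ such that $|\varphi'|\ge\Lambda^{-C}$ on $|y|=r'$. By (6), $|K(t,y_*)|\le\Lambda^C$ on the segment $t=-\log(r'/r)+i\vartheta$, $|\vartheta|\le\pi$.

Write $c=\sum c_jy^j$, and recall that $c(e^{-t}y_*)=e^{-2t}\partial_tK$. One integration by parts in Cauchy's coefficient formula gives $|c_j|r'^j\le(j+1)\Lambda^C$. Summing on $|y|\le4r$ and using Step 2, we obtain

$$M(4r)\le\big(C\log^2M(4r)\big)^C.$$

This is impossible as $r\to\infty$. Therefore $\deg c\le2$, which proves (b).

### 3) Proof of (c)

Suppose that the radius of convergence is positive on a set of positive measure. By the preceding part, $\varphi$ is entire and $c$ is a polynomial of degree $k\le2$. By Lemma 3, $q$ has finitely many zeros.

Use the real path $[y_0,r]$, where $y_0$ exceeds the moduli of these zeros by at least one. On it,

$$L_1^2+L_2\le Cr^{2-k}\log^2r,\qquad V\le C\ell,$$

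the second bound following from (13). Combine (9) with Lemma 1(iii) for small $\delta$, and argue as in Step 2. This gives

$$\max_{|y|\le4r}|\varphi|\le C\ell+Cr^{2-k+1/2}.$$

It follows first that $M(4r)\le C\log M(4r)+Cr^{5/2}$, so $\ell=O(\log r)$. It then follows that $\varphi$ is a polynomial of degree at most $2-k$.

Thus $k=2$ is impossible. If $k=1$, then $\varphi(y)=y$. If $k=0$, then $\varphi'$ has no zeros by Lemma 3, and again $\varphi(y)=y$. Hence the model is affine. ∎

## Appendix D: Proof of Theorems 1(a) and 2(a)

**Proposition 1:** Assume (2). If the series of $z$ and $z^2$ are locally convergent near $(t_0,z_0)$, where $t_0>0$, then $\mu$ and $a$ are real analytic near $z_0$.

*Proof:*

*Step 1: analyticity in time.* For either series, $v=\sum\epsilon^nv_n$ is uniformly bounded on a rectangle about $(t_0,z_0)$ for small complex $\epsilon$. It solves $v_t=\mu v_z+\epsilon av_{zz}$ in the sense of distributions.

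For $|\arg\epsilon|\le\pi/4$, this equation is parabolic, so $v$ is smooth. Rescaling both $t$ and $z$ by $|\epsilon|$ makes it uniformly parabolic, with uniformly smooth coefficients. The interior estimate [16] therefore bounds the time derivative of any solution by $C/|\epsilon|$ times its supremum on a square of half-side $|\epsilon|$.

Time derivatives of solutions are again solutions. Taking $|\epsilon|=\delta/N$, with $\delta$ small and fixed, and iterating gives

$$|\partial_t^jv|\le C(CN)^j,\qquad j\le N,$$

on a fixed smaller rectangle.

Choose cutoffs $\chi_N(t)$, supported in the time interval of that rectangle and equal to one on a fixed neighborhood of $t_0$, with $|\chi_N^{(j)}|\le(CN)^j$ for $j\le N$ [17, Section 1.4].

The Fourier transform in $t$ of $\chi_Nv$, at frequency $\tau$, is holomorphic and bounded by $C$ on $|\epsilon|\le\delta/N$. On the boundary arc $|\arg\epsilon|\le\pi/4$, it is at most $C(CN/|\tau|)^N$. This arc has harmonic measure at least $1/12$ throughout $|\epsilon|\le\delta/(2N)$.

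By the two-constants theorem and Cauchy's estimate, the Fourier transform of $\chi_Nv_n$ is at most

$$C(2N/\delta)^n\min\{1,(CN/|\tau|)^{N/12}\}.$$

Taking $N=12(n+j+2)$ and inverting gives

$$|\partial_t^jv_n|\le C^{n+j+1}(n+j)!\tag{15}$$

near $(t_0,z_0)$.

By the mean value theorem, for each $t$ the same bound holds for $\partial_t^j\partial_zv_n$ at some point of a fixed $z$-interval. Apply $\partial_t^j$ to

$$\partial_z^2v_n=(\partial_tv_{n+1}-\mu\partial_zv_{n+1})/a$$

and integrate from that point, treating the last term by parts. This extends the bound to the whole interval, with a larger $C$. The equation then gives it for $\partial_t^j\partial_z^2v_n$ too.

Hence $G=\sum v_ns^n/n!$ is a $C^2$ function of real $z$ near $z_0$, with values in the bounded holomorphic functions on a bidisc about $(t,s)=(t_0,0)$.

*Step 2: analyticity in the state.* For each of the two series, put $P=G_z$ and $Q=G_t$. Then

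$$G_z=P,\qquad Q_z=P_t,\qquad P_z=(Q_s-\mu P_s)/a.\tag{16}$$

At $(t,s)=(t_0,0)$, we have $P[z]=\partial_z\psi_{t_0}>0$, and (3) gives

$$\mu=\frac{Q[z]}{P[z]},\qquad a=\frac{(Q_s-\mu P_s)[z^2]-2G[z]\,(Q_s-\mu P_s)[z]}{2P[z]^2}.\tag{17}$$

Substituting (17) into (16) yields an autonomous equation $dw/dz=\mathcal F(w)$ for the six unknown functions.

Use supremum norms on bidiscs whose radii range over a fixed interval bounded away from zero. The point evaluations in (17) are bounded in all these norms. Near $w(z_0)$, the map $\mathcal F$ is therefore holomorphic and satisfies

$$\|\mathcal F(w)\|_{r'}\le\frac C{r-r'},\qquad\|\mathcal F(w)-\mathcal F(\tilde w)\|_{r'}\le\frac{C\|w-\tilde w\|_r}{r-r'}\qquad(r'<r).$$

Under these conditions, the abstract Cauchy–Kovalevskaya theorem [18] provides a local solution that is holomorphic in $z$ and unique among $C^1$ solutions on a real interval. Thus $w$ is analytic in $z$. By (17), so are $\mu$ and $a$. ∎

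*Proof of Theorem 1(a):* Local convergence makes the model analytic by Proposition 1, and hence Pearson by part (b).

Conversely, the generator of a Pearson model preserves the polynomials of degree at most $m$, for each $m$. It acts on them by a matrix that is affine in $\epsilon$. The series is the Taylor series of the corresponding matrix exponential, which is entire in $\epsilon$. ∎

*Proof of Theorem 2(a):* Assume local convergence. By (7), $e^{-i\xi\psi_t(z)}v_n$ is a polynomial in $\xi$ of degree at most $2n$. It is bounded by $C^{n+1}$ on a real interval about $0$.

Markov's polynomial inequality bounds its first two derivatives at $0$, at the cost of a factor $O(n^4)$. Hence the series of $z$ and $z^2$ are locally convergent. The model is analytic by Proposition 1, and affine by part (c).

Conversely, let $\mu=-z$ and $a=a_0+a_1z$. The series is the Taylor series of $\exp(b_0(t)+b_1(t)z)$, where

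$$\dot b_1=-b_1+\epsilon a_1b_1^2,\qquad\dot b_0=\epsilon a_0b_1^2,\qquad b_1(0)=i\xi,\quad b_0(0)=0.$$

This function is holomorphic in $\epsilon$ near $0$, locally uniformly in $(t,z,\xi)$. ∎

## Appendix E: Proof of Theorem 3

*(a)* Let $q_{i,n}=v_n[a_{ii}]$, computed in the scalar model of farm $i$. Substitution into the recursion verifies that

$$v_{n+1}=\sum_i\int_0^tH_i(t-r)\,q_{i,n}(r,z_i)\,dr.\tag{18}$$

Each $H_i$ is entire. If all active farms are Pearson, convergence follows from Theorem 1(a).

In general, (18) inherits the bound of Lemma 1(i). Suppose that it is subfactorial on a set of positive measure. By Lemma 1(ii), it is uniformly subfactorial on a complex neighborhood of $(t,z)=(0,0)$. This property is preserved by differentiation, integration and shifts of $n$.

Fix an active farm $i$, and let $H_i^{(j)}(0)$ be the first nonzero derivative of $H_i$ at $0$. Then

$$\partial_t^{j+1}\partial_{z_i}v_{n+1}=H_i^{(j)}(0)\,\partial_{z_i}q_{i,n}+\int_0^tH_i^{(j+1)}(t-r)\,\partial_{z_i}q_{i,n}(r,z_i)\,dr.$$

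By Gronwall's inequality along segments, $\partial_{z_i}q_{i,n}$ is uniformly subfactorial near the origin. So is $q_{i,n}$, because

$$\partial_tq_{i,n+1}=a_{ii}\partial_{z_i}^2q_{i,n}-\theta_iz_i\partial_{z_i}q_{i,n+1},\qquad q_{i,n+1}(0,\cdot)=0.$$

Finally, $v_{n+1}[z_i^2]=2\int_0^te^{-2\theta_i(t-r)}q_{i,n}(r,z_i)\,dr$ is subfactorial near the origin. By Theorem 1(b), farm $i$ is Pearson.

*(b)* Under the stated condition, every $a_{ij}$ is a polynomial of degree at most two. The generator then preserves quadratic polynomials, and the matrix exponential argument gives convergence.

If some farm is not Pearson, Theorem 1(b) applies to $z_i^2$.

In the remaining case, all farms are Pearson and, after relabeling, $\rho_{12}\ne0$ and $\sigma_1$ is not affine. Then $a_{11}$ is nonconstant and has only simple zeros. Let $\zeta\ne0$ be a zero of least modulus.

Suppose that the series of $z_1z_2$ is subfactorial on a set of positive measure. Apply Lemma 1 first near the real state space, and then to $\Omega=\{|z_1|<|\zeta|,\ |z_2|<\delta\}$ with $\delta$ small. The Borel transform is holomorphic on $\Omega^\sharp\times\mathbb C$ and solves

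$$\partial_s\Big(\partial_t+\sum_i\theta_iz_i\partial_{z_i}\Big)G=\sum_{i,j}a_{ij}\partial_{z_i}\partial_{z_j}G.$$

Near the point $(t,z_1,z_2,s)=(-1,\zeta e^{-\theta_1},0,0)$, this domain is given by $|e^{-\theta_1t}z_1|<|\zeta|$. The complex conormal of its boundary is $dz_1/z_1-\theta_1dt$. The principal symbol takes the value $\pm a_{11}(z_1)/z_1^2\ne0$ on this covector.

Zerner's theorem [17, Theorem 9.4.7] states that a holomorphic solution of a linear equation with holomorphic coefficients extends across a noncharacteristic $C^1$ boundary point. Therefore $G$ extends across this point, and so does

$$(\partial_t+\theta_1+\theta_2)\,v_1[z_1z_2]=\rho_{12}\,\sigma_1(e^{-\theta_1t}z_1)\,\sigma_2(e^{-\theta_2t}z_2).$$

Since $\sigma_2(0)\ne0$, the function $\sigma_1$ is holomorphic at $\zeta$. This is impossible, because its square has a simple zero there. ∎
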